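# Unique Recovery from Selection Bias in Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Independences that hold in a population can be used to undo selection bias, by solving polynomial equations for the sampling weights. A count of dimensions can only show that there are finitely many solutions, and different solutions may give different causal conclusions. We determine exactly when the answer is unique. For any directed acyclic graph on observed discrete variables, any state spaces and any selection variables, we give a necessary and sufficient condition for generic identifiability of the joint distribution or of a causal effect. The condition can be checked in time polynomial in the size of the model's tables. If it holds, the effect is a rational function of the biased distribution. If it fails, then every population in some open set shares its data with another strictly positive population having a different effect. We also determine when two graphs, with possibly different selection variables, impose the same equality constraints on given state spaces.

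## 1 Introduction

A sample is biased by selection if the chance of entering it varies with the quantities under study. Evans and Didelez [9] observed that such bias can sometimes be removed without external data. Selection destroys independences that hold in the population, and one can solve for the weights that restore them. The equations are polynomial, however, and may have several solutions. Each is a possible population with its own causal effects, and no amount of data will decide between them.

This paper determines exactly when that happens in a directed acyclic graph (DAG) model, and which causal effects it touches. The answer cannot be read from the number of equations.

**Example 1.1.** Let $X$ be a binary exposure and $Y$ an independent covariate with three levels. Both affect a mediator $M$, and a disease status $W$ with three levels depends on $X$ and $M$. Sampling is by $W$.

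Reweighting the population by a function $a(w)$ preserves $W \perp\!\!\!\perp Y \mid X,M$. The populations compatible with the data are therefore the reweightings under which $X \perp\!\!\!\perp Y$. This gives two quadratic equations in two unknowns, however many levels $M$ has.

Suppose $M$ is binary. Row $x$ of the reweighted table for $(X,Y)$ lies in the plane spanned by the two vectors $y\mapsto p(y)p(m\mid x,y)$. Generically the planes for $x=0,1$ meet only in the line through $p(y)$. Independence forces both rows onto that line, so
$$\sum_w a(w)\,p(w\mid x,m=0)=\sum_w a(w)\,p(w\mid x,m=1),\qquad x=0,1 .$$
These equations are linear, and generically they force $a$ to be constant. The population is recovered uniquely.

If $M$ has three levels, our results show that uniqueness fails on an open set of populations.

We will see that hidden linearity of this kind is the only way in which an exactly determined part of the problem can have a generically unique solution. We also find all the graphical configurations that produce it.

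### 1.1 Previous Work and Set-Up

Most graphical work on selection asks for *strict* identifiability, valid at every positive distribution in the model [2, 4, 5]. Evans and Didelez [9] showed that much more can be recovered *generically*. They characterized finiteness of the solution set when the selection variable depends freely on all the others, and gave a necessary parameter count for general DAGs. They obtained uniqueness in some overdetermined cases, and exhibited two solutions for a binary collider. Dimension counts are only a preliminary here: our subject is the passage from finitely many solutions to one.

Selected models also obey equality constraints that are neither conditional independences [17] nor factorizations [14]. One was found in [9] and computed as a resultant by Armen and Evans [1], who asked for a graphical representation of such constraints. Carey et al. [3] characterize equivalence of selected models under interventions, and give sufficient conditions for equivalence under passive observation.

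Several of our tools come from the theory of sparse polynomial systems. Esterov and Gusev [8] classified the general systems with a single complex solution. Esterov [7] proved that a reduced irreducible system has a discriminant hypersurface unless a monomial change of variables makes it linear. Proposition 3.3 is a real counterpart of that result, which we prove directly by adapting the classical argument that contact loci are linear [10]. Lemma 4.1 has a familiar analogue for sparse resultants [19], and our blocks follow the pattern of Dulmage and Mendelsohn [6]. These results do not say which graphs give linear systems, whether the extra solutions are probability distributions, or which effects they change.

Let $\mathcal G$ be a DAG on a finite set $V$, where each $X_v$ is observed and has $2\le d_v<\infty$ states. Write $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$ and $d_C=\prod_{v\in C}d_v$. The population is a strictly positive distribution $p=\prod_v p_v$, with $p_v=p(x_v\mid x_{\mathrm{pa}(v)})$. Let $\mathcal W$ be a nonempty family of subsets of $V$, closed under taking subsets. We observe
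$$q(x_V)\propto p(x_V)\prod_{C\in\mathcal W}\pi_C(x_C), \tag{1}$$
where the $\pi_C$ are unknown positive functions. If $\mathcal W$ consists of the subsets of one set $W$, this amounts to observing $p(x_{V\setminus W}\mid x_W)$, as in [9]. Other families describe several independent stages of selection.

Section 2 writes down the recovery equations, and Section 3 studies them without reference to a graph. Section 4 gives the graphical criterion. Our main result, Theorem 5.1, applies it to causal effects. Section 6 treats unknown graphs. The longer proofs are in the appendix.

## 2 Identifiability

Let $L(C)$ be the space of real functions of $x_V$ that depend only on $x_C$, and put $L(\mathcal W)=\sum_{C\in\mathcal W}L(C)$. We use the decomposition $L(C)=\bigoplus_{C'\subseteq C}L_{C'}$. Here $L_C$ is spanned by the products $\prod_{v\in C}g_v(x_v)$ in which each $g_v$ sums to zero, and it has dimension $e_C=\prod_{v\in C}(d_v-1)$.

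A *row* is a pair $r=(v,x_{\mathrm{pa}(v)})$, and its *cells* $(r,i)$ are indexed by the states of $X_v$. Let $E=\bigoplus_v L(\mathrm{fa}(v))$ be the space of arrays indexed by cells. We identify the model with the set $\Theta\subset E$ of positive arrays whose rows sum to one. Put
$$\mathcal Z=\Big\{z\in E:\sum_v z_v\in L(\mathcal W)\Big\}.$$
With products and exponentials taken cellwise, the populations that can generate the same data as $p$ form the *fibre*
$$F(p)=\Big\{pe^z:\ z\in\mathcal Z,\ \ \sum_i p_{ri}e^{z_{ri}}=1\text{ for every row }r\Big\}. \tag{2}$$

Fix a baseline state $0$ for each variable. For a nowhere-zero table $a$, and $x_C$ with no baseline coordinate, define the generalized odds-ratio
$$\mathrm{OR}_C(a)(x_C)=\prod_{C'\subseteq C}a(x_{C'},0_{V\setminus C'})^{(-1)^{|C\setminus C'|}}.$$
The indicators of these events $\{X_C=x_C\}$ form a basis of $L(V)$, and those with $C\in\mathcal W$ span $L(\mathcal W)$. The odds-ratios of $e^g$ are the exponentials of the coordinates of $g$ in this basis. Let $\phi(p)$ list the odds-ratios of $p$ with $C\notin\mathcal W$. Then $\phi(p)=\phi(q)$ is observable, and $F(p)$ is a fibre of $\phi$.

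**Definition 2.1.** A polynomial $\psi$ on $\Theta$ is *generically $k$-identifiable* if it takes at most $k$ values on $F(p)$, for all $p$ outside a proper algebraic subset. It is *generically identifiable* if this holds with $k=1$, and *unidentifiable* if it holds for no $k$. It is *rationally identifiable* if it is a rational function of $\phi$.

We will also use complex arrays with nonzero entries and unit row sums. The complex fibres of $\phi$ are still given by (2), with $z\in\mathcal Z\otimes\mathbb C$. Indeed, suppose $\phi(p')=\phi(p)$, and choose any logarithms $z_v$ of $p'_v/p_v$. The coordinates of $\sum_v z_v$ with $C\notin\mathcal W$ lie in $2\pi\mathrm i\mathbb Z$. Each can be made zero by adjusting one $z_v$, without changing $e^{z_v}$.

A polynomial that is constant on generic complex fibres is a rational function of $\phi$, by a standard fact in characteristic zero. This is how we will prove rational identifiability.

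## 3 General Systems of Tables

In this section the rows are arbitrary, and $\mathcal Z$ is any subspace of $E$. The sets (2) are the fibres of
$$\Phi:\Theta\to E/\mathcal Z,\qquad p\mapsto\log p .$$
We write tangent vectors on the logarithmic scale. They are then the arrays $f$ on which all the forms $\ell_r(f)=\sum_i p_{ri}f_{ri}$ vanish. The kernel $K_p$ of $d\Phi_p$ consists of the tangent vectors in $\mathcal Z$.

For a set $R$ of rows, let $\#R$ be their number and $\mathcal Z_R$ the subspace of $\mathcal Z$ vanishing outside $R$. Define
$$\delta(R)=\dim\mathcal Z_R-\#R,\qquad \delta^*=\max_R\delta(R).$$
Call $R$ *tight* if $\delta(R)=\delta^*$. Since $\mathcal Z_R\cap\mathcal Z_{R'}=\mathcal Z_{R\cap R'}$ and $\mathcal Z_R+\mathcal Z_{R'}\subseteq\mathcal Z_{R\cup R'}$, the function $\delta$ is supermodular. Unions and intersections of tight sets are therefore tight, and
$$\mathcal Z_{R\cup R'}=\mathcal Z_R+\mathcal Z_{R'}\qquad\text{for tight }R,R'. \tag{3}$$

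**Lemma 3.1.** *Let $Q$ be a set of rows. For generic $p$, the common kernel in $\mathcal Z$ of the forms $\ell_r$, $r\in Q$, has dimension $\max_R\{\dim\mathcal Z_R-\#(R\cap Q)\}$.*

*Proof.* We use Rado's theorem in its defect form [15, 16]. Given nonempty finite sets of vectors $S_r$, $r\in Q$, the largest rank obtainable by choosing one vector from each is
$$\min_{Q'\subseteq Q}\Big\{\operatorname{rank}\bigcup_{r\in Q'}S_r+\#(Q\setminus Q')\Big\}.$$
The same minimum bounds the rank of any choice of linear combinations, so generic combinations attain it. Let $S_r$ be the coordinates of row $r$, regarded as forms on $\mathcal Z$. If $R$ is the complement of $Q'$ in the set of all rows, the rank in the display is $\dim\mathcal Z-\dim\mathcal Z_R$. This gives the formula, since the stated maximum is attained by a set containing all rows outside $Q$. □

In particular $\dim K_p=\delta^*$ generically. If $R$ is tight, then $K_p\cap\mathcal Z_R$ always has dimension at least $\delta^*$. So for generic $p$ and tight $R$,
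$$K_p\subseteq\mathcal Z_R,\quad\text{and the forms }\ell_r,\ r\in R,\text{ are independent on }\mathcal Z_R. \tag{4}$$

Second solutions will be found near points where the kernel is larger than usual. To describe those points, put
$$\mathcal J_R=\{(p,f)\in E\times\mathcal Z_R:\ f_r\ne0\text{ and }\ell_r(f)=0\text{ for all }r\in R\}.$$
If nonempty, this is a vector bundle over a Zariski open subset of $\mathcal Z_R$, so it is smooth and irreducible. Call a point *positive* if $p>0$; we then rescale rows so that $p\in\Theta$. If positive points exist, then any finite list of nonempty Zariski open conditions holds on a dense open set of them.

**Lemma 3.2.** *Let $Q\subseteq R$, and suppose $R$ is the only maximizer of $\dim\mathcal Z_{R'}-\#(R'\cap Q)$ over $R'\subseteq R$. Then at generic points of $\mathcal J_R$ the forms $\ell_r$, $r\in Q$, are independent on $\mathcal Z_R$.*

*Proof.* Take generic $p$. By Lemma 3.1 the forms are independent on $\mathcal Z_R$, and their common kernel is contained in no $\mathcal Z_{R\setminus\{r\}}$ with $r\in R$. Hence it contains an $f$ that is nonzero on every row of $R$. Setting $p_r=0$ for $r\notin Q$ gives a point of $\mathcal J_R$ with the required property, which is Zariski open. □

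Call $\mathcal Z$ *irreducible* if $\delta$ is zero on the set of all rows and negative on every other nonempty set.

A *labelling* of $\mathcal Z$ is a partition of the set of all rows and cells, whose parts we call *labels*, such that
$$\mathcal Z=\{\partial t: t\text{ is constant on labels}\},\qquad (\partial t)_{ri}=t(r,i)-t(r).$$
A labelling makes the equations in (2) linear in $e^t$.

A smooth map between manifolds of equal dimension has a *fold* at a point if its derivative has a one-dimensional kernel there, along which the Jacobian determinant has nonzero derivative. By Whitney's normal form [11, Chapter III], it is then $(y_1,\dots,y_m)\mapsto(y_1,\dots,y_{m-1},y_m^2)$ in suitable local coordinates. So there is a smooth local involution which fixes the point, preserves the map, and has derivative $-1$ on the kernel.

**Proposition 3.3.** *Let $\mathcal Z$ be irreducible, let $R$ be the set of all rows, and suppose $\mathcal J_R$ has a positive point. Then either*

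1. *for generic positive $(p,f)\in\mathcal J_R$, the map $\Phi$ has a fold at $p$ with kernel $\mathbb Rf$; or*
2. *$\mathcal Z$ has a unique labelling.*

The proof is given in Appendix A.1.

## 4 Directed Acyclic Graph Models

We return to the space $\mathcal Z$ of Section 2, and identify a set of vertices with the set of its rows. Let $\Delta(A)$ be the family of all subsets of the sets $\mathrm{fa}(v)$, $v\in A$. Then
$$\delta(A)=\sum_{v\in A}(d_v-1)\,d_{\mathrm{pa}(v)}-\sum_{C\in\Delta(A)\setminus\mathcal W}e_C . \tag{5}$$
This is the number of parameters in the mechanisms of $A$, less the number of observable interactions they can affect.

The group $\Gamma=\prod_v \mathrm{Sym}(d_v)$ of permutations of states preserves $\mathcal Z$, and is transitive on the rows of each vertex. Any $\Gamma$-invariant set of rows is thus a vertex set. This applies to the smallest and largest tight sets, which we call $A^-$ and $A^+$. It also applies to the smallest tight set $T(v)$ containing a given vertex $v\in A^+$. All of these can therefore be found from (5).

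**Lemma 4.1.** *For generic $p$ there is a relation $\sum_r\lambda_r\ell_r=0$ on $\mathcal Z$ in which $\lambda_r\neq0$ exactly for the rows outside $A^+$. Moreover, every $p'$ in the complex fibre of $p$ has $p'_v=p_v$ for all $v\notin A^+$.*

*Proof.* Let $r$ be a row outside $A^+$. Every $R$ containing $r$ has $\delta(R)+1\le\delta^*$. By Lemma 3.1, omitting $\ell_r$ does not enlarge the kernel, so some relation involves $\ell_r$. A generic relation involves all such rows. Restricting it to $\mathcal Z_{A^+}$ and using (4) shows that it involves no others.

For generic $p$, the point $\phi(p)$ is smooth in the Zariski closure of the image, and $d\phi_p$ maps onto the tangent space there. So the image of $d\phi_{p'}$ lies in that of $d\phi_p$. In other words, each tangent vector at $p'$ is congruent modulo $\mathcal Z\otimes\mathbb C$ to a tangent vector at $p$. The form $\sum_r\lambda_r\ell_r$ therefore annihilates all tangent vectors at $p'$. Hence $\lambda_rp_r$ is a multiple of $p'_r$, and $p_r=p'_r$ whenever $\lambda_r\ne0$. □

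### 4.1 Blocks

The question of uniqueness is decided between $A^-$ and $A^+$. Partition $A^+\setminus A^-$ into *blocks*, placing $u$ and $v$ together if $T(u)=T(v)$. For a block $B$, let $T$ be this common set, the *hull* of $B$, and put
$$T'=T\setminus B,\qquad \mathcal H=\mathcal W\cup\Delta(T').$$
The set $T'$ is tight, being the union of $A^-$ and the sets $T(u)$, $u\in T'$. The projection of $\mathcal Z_T$ onto the rows of $B$ is
$$\mathcal Z^B=\Big\{(z_v)_{v\in B}:\sum_{v\in B}z_v\in L(\mathcal H)\Big\}.$$
Its counting function is $\delta^B(R)=\delta(R\cup T')-\delta^*\le0$. This is zero at $B$ and negative at every nonempty proper subset of the vertices of $B$.

The minimal nonempty row sets with $\delta^B=0$ will be called *pieces*. They are disjoint. The union of the $\Gamma$-images of one piece is a vertex set with $\delta^B=0$, so it is $B$. Thus $\Gamma$ permutes the pieces transitively, and they partition the rows of $B$. By dimension, $\mathcal Z^B$ is the direct sum of irreducible spaces supported on the pieces. It follows that $\delta^B(R)=0$ exactly when $R$ is a union of pieces.

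### 4.2 Relays

**Definition 4.2.** Suppose the vertices of a block $B$ can be listed as a directed path $v_1\to\dots\to v_n$, with $n\geq 1$ and further edges allowed. Put $S_i=\mathrm{fa}(v_i)\cap\mathrm{pa}(v_{i+1})$ for $0<i<n$. We call $B$ a *relay* if there are sets $S_0\subseteq\mathrm{pa}(v_1)$ and $S_n\subseteq\mathrm{fa}(v_n)$, both in $\mathcal H$, such that:

- **(R1)** if $C\notin\mathcal H$ and $C\subseteq\mathrm{fa}(v_i)\cap\mathrm{fa}(v_j)$ with $i<j$, then $C\subseteq S_i\cap\dots\cap S_{j-1}$;
- **(R2)** if $C\in\mathcal H$ and $C\subseteq\mathrm{fa}(v_i)$, then $C\subseteq S_0\cap\dots\cap S_{i-1}$ or $C\subseteq S_i\cap\dots\cap S_n$.

**Lemma 4.3.** *Let $B$ be a relay and $p$ generic. If $z\in\mathcal Z^B\otimes\mathbb C$ satisfies the equations in (2) for the rows of $B$, then $e^z=1$.*

*Proof.* The space $\mathcal Z^B$ is spanned by arrays of two kinds. The first has $g\in L_C$ at one vertex and $-g$ at another, with $C\notin\mathcal H$. The second has $g\in L_C$ at a single vertex, with $C\in\mathcal H$. By (R1) and (R2), both have the form
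$$z_{v_i}=t_i-t_{i-1},\qquad t_i\in L(S_i).$$
Conversely, every array of this form lies in $\mathcal Z^B$, because its sum is $t_n-t_0$.

With $s_i=e^{t_i}$, the equations become linear:
$$\sum_{x_{v_i}}p(x_{v_i}\mid x_{\mathrm{pa}(v_i)})\,s_i(x_{S_i})=s_{i-1}(x_{S_{i-1}}).$$
Their nowhere-zero complex solutions form a path-connected set containing $s=1$. Taking logarithms along a path from $1$ gives a path of solutions $z$ starting at $0$. By Lemma 3.1 the Jacobian at $z=0$ is nonsingular, so that solution is isolated. The path of $z$ is therefore constant, and $s_i/s_{i-1}=1$. □

Call a vertex set $A$ *anchored* if each $v\in A$ has a child in $A$ or satisfies $\{v\}\in\mathcal W$.

**Lemma 4.4.** *The set $A^-$ is anchored, and so is the hull of any block that is not a relay.*

*Proof.* Let $A$ be tight, and suppose $v\in A$ has neither property. The subsets of $\mathrm{fa}(v)$ containing $v$ lie outside $\mathcal W\cup\Delta(A\setminus\{v\})$, and their weights $e_C$ sum to $(d_v-1)d_{\mathrm{pa}(v)}$. By (5) and maximality, $A\setminus\{v\}$ is tight and $\mathrm{pa}(v)\in\mathcal W\cup\Delta(A\setminus\{v\})$. This is impossible for $A=A^-$. If $A$ is the hull of $B$, it forces $B=\{v\}$, which is a relay with $S_0=\mathrm{pa}(v)$ and $S_1=\emptyset$. □

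The next result, proved in Appendix A.2, says that relays are the only source of linearity.

**Proposition 4.5.** *If the hull of a block is anchored and each of its pieces has a unique labelling, then the block is a relay.*

**Theorem 4.6.** *The joint distribution is generically identifiable if and only if $\delta(A)\le0$ for all $A\subseteq V$ and every block is a relay.*

This is a special case of Theorem 5.1 below.

## 5 Causal Models and Examples

Let $I,Y\subseteq V$ be disjoint, with $Y$ nonempty. Let $D$ consist of $Y$ and its ancestors in the graph obtained by deleting $I$. For fixed values $x_I,x_Y$, the causal effect is
$$\psi=p(x_Y\mid do(x_I))=\sum_{x_{D\setminus Y}}\prod_{v\in D}p(x_v\mid x_{\mathrm{pa}(v)}).$$
Let $N$ be the union of $A^-$ and the hulls of all blocks that are not relays.

**Theorem 5.1.** *Exactly one of the following cases holds.*

**(a)** *$D$ is disjoint from $N$. Then $\psi$ is generically and rationally identifiable.*

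**(b)** *$D$ meets $N$ but not $A^-$. Then $\psi$ is generically $k$-identifiable for some $k$, but takes at least two values on $F(p)$ for all $p$ in a nonempty open subset of $\Theta$.*

**(c)** *$D$ meets $A^-$. Then $\psi$ is unidentifiable.*

*The case can be decided in time polynomial in $\sum_v d_{\mathrm{fa}(v)}$ and the number of maximal sets in $\mathcal W$.*

In particular, generic and rational identifiability coincide for causal effects. Requiring solutions to be real and positive never rescues generic uniqueness.

*Proof of (a) and the time bound.* Let $p$ be generic and $p'$ lie in its complex fibre. By Lemma 4.1, they agree outside $A^+$.

Suppose they agree outside a tight vertex set $A\supsetneq N$. Choose $v\in A\setminus N$ with $T(v)$ maximal under inclusion, and let $B$ be its block. Then $B$ is a relay, and it is disjoint from the tight set $N$. Also $A\setminus B$ is tight, being the union of $N$ and the sets $T(u)$ for $u\in A\setminus(N\cup B)$.

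As in Section 2, write $p'=pe^z$ with $z\in\mathcal Z_A\otimes\mathbb C$. By (3), $\mathcal Z_A=\mathcal Z_{A\setminus B}+\mathcal Z_{T(v)}$, so the restriction of $z$ to $B$ lies in $\mathcal Z^B\otimes\mathbb C$. Lemma 4.3 shows that $p'$ and $p$ agree on $B$. Repeating, they agree outside $N$, and so $\psi(p')=\psi(p)$.

The sets $A^\pm$ and $T(v)$ are found by maximizing the supermodular function (5), with at most two vertices forced in or out. This takes polynomially many operations and evaluations of (5) [12]. A block has at most one ordering as a directed path. The sets $S_0$, $S_n$ and $C$ in Definition 4.2 can be enumerated, since $2^{|\mathrm{fa}(v)|}\le d_{\mathrm{fa}(v)}$. □

Parts (b) and (c) are proved in Appendix A.3.

**Example 5.2.** Return to Example 1.1, where $\delta^*=0$ and the two roots are relays.

If $M$ is binary, the other blocks are $\{W\}$, with hull $\{X,W\}$, and $\{M\}$, with hull $V$. They are relays, with $(S_0,S_1)$ equal to $(\{X\},\{W\})$ and $(\{Y\},\{X,M\})$ respectively.

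If $M$ has three levels, these merge into one block $\{M,W\}$ with hull $V$. The maximal sets of $\mathcal H$ are $\{X\}$, $\{Y\}$ and $\{W\}$. Two members of $\mathcal H$ cannot cover all three, so (R2) fails. Thus $N=V$, and no effect $p(x_Y\mid do(x_I))$ is generically identifiable.

**Example 5.3.** A spare equation does not guarantee uniqueness. Let a selected variable $W$ with six levels have mutually nonadjacent binary parents $X_1,X_2,X_3$. Let $X_3$ have nonadjacent parents $X_4,X_5$, with two and three levels, and let there be no other edges. Selection destroys six constraints, and there are five unknown weights.

Here $\delta^*=0$ and $A^+=V\setminus\{X_3\}$. The block $\{W\}$ has hull $\{X_1,X_2,W\}$, and it fails (R2) as in the last example. The remaining blocks are roots, so $N=\{X_1,X_2,W\}$. Hence $p(x_3\mid do(x_4))$ is generically identifiable, while $p(w\mid do(x_1))$ falls under case (b).

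## 6 Unknown Graphs

A second explanation of the data might also use a different graph, or different selection variables. Fix the state spaces. Call two pairs $(\mathcal G,\mathcal W)$ *algebraically equivalent* if the same polynomials vanish on their sets of distributions (1).

Put $U=V\setminus A^+$ and $\mathcal H^+=\mathcal W\cup\Delta(A^+)$. For $C\notin\mathcal H^+$ define
$$u(C)=|\{v:\mathrm{fa}(v)=C\}|-|\{v:\mathrm{pa}(v)=C\}|.$$
This is a variant of Studený's standard imset [18]. Call $C\notin\mathcal H^+$ *thin* if $C\setminus\{b\}\in\mathcal H^+$ for some binary vertex $b\in C$.

**Theorem 6.1.** *Two pairs $(\mathcal G,\mathcal W)$ are algebraically equivalent if and only if they have the same $\mathcal H^+$ and their functions $u$ agree on all sets that are not thin.*

*If they also agree on thin sets, as is automatic when no variable is binary, then they have the same $U$. In that case, for generic $q$, all populations generating $q$ under either pair have the same $p(x_U\mid do(x_{V\setminus U}))$.*

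The proof, in Appendix A.4, uses a parametrization of the kind introduced by Horn and Kapranov [13].

There are finitely many pairs, and each model has an irreducible Zariski closure. So a generic $q$ from the true model lies only in those closures that contain the true one. Any model of least dimension containing $q$ is then algebraically equivalent to the truth. In this sense Theorem 6.1 says what the equality constraints reveal when neither the graph nor the selection variables are known.

**Example 6.2.** Consider the binary model of [9, Section 7.1]. It has $X\leftarrow Z\to Y$, and a selected variable $W$ that is a child of all three. The maximal sets of $\mathcal H^+$ are $\{X,Z\}$, $\{Y,Z\}$ and $\{W\}$. Apart from thin sets, $u$ is nonzero only at $V$.

The same invariants arise if $Z\to Y$, $W$ is a root, $X$ is a child of all three, and selection is on $\{X,Z\}$. These two causal explanations therefore share the degree eight constraint found in [9].

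## 7 Discussion

Theorem 5.1 can be applied before any data are collected. In case (a), substituting the empirical distribution into the rational formula gives a root-$n$ consistent estimator at generic parameter values, by the delta method. In case (b), the fit may look locally well identified while another population fits exactly as well. An analysis should then search for all solutions.

The results have limits. The polynomial time bound concerns deciding identifiability, not solving the equations. We have not determined the least $k$ in case (b), or the size of the open set on which uniqueness fails. Theorem 6.1 ignores inequality constraints, which may distinguish further models. Finally, all variables are assumed to be observed.

## A Proofs

### A.1 Folds and Labellings

*Proof of Proposition 3.3.* Let there be $n$ rows, so that $\dim\mathcal Z=n$ and $\dim\Theta=\dim E/\mathcal Z$. Let $J(p)$ be the determinant of the forms $\ell_r$ in a fixed basis of $\mathcal Z$. Up to a nonvanishing smooth factor this is the Jacobian determinant of $\Phi$, since both compute the determinant of the combined map $E\to(E/\mathcal Z)\oplus\mathbb R^n$.

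Call $(p,f)\in\mathcal J_R$ *regular* if any $n-1$ of the forms are independent on $\mathcal Z$. Generic points are regular, by irreducibility and Lemma 3.2. At a regular point $K_p=\mathbb Rf$. There is one relation $\sum_r\lambda_r\ell_r=0$ on $\mathcal Z$ up to scale, and every $\lambda_r$ is nonzero.

By the adjugate formula, the derivative of $J$ along a tangent vector $g$ is a fixed nonzero multiple of
$$\sum_{r,i}\lambda_r\,p_{ri}f_{ri}g_{ri}.$$
At a positive regular point, take $g$ equal to $f$ on one row and zero elsewhere. This shows that $\Sigma=\{J=0\}$ is a smooth hypersurface of $\Theta$ near $p$.

The regular points with $\sum_{r,i}\lambda_rp_{ri}f_{ri}^2\ne0$ form a Zariski open set. If it is nonempty, the first alternative holds. Suppose it is empty.

Fix a positive regular point $(p,f)$. At all nearby points of $\Sigma$, the kernel of $d\Phi$ is a line tangent to $\Sigma$. By the constant rank theorem, $\Phi$ maps a neighbourhood of $p$ in $\Sigma$ onto a submanifold of codimension two. It is constant on a curve $p(\tau)\subset\Sigma$ through $p$ with velocity $f$.

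Along this curve, the array $\nu_{ri}(\tau)=\lambda_r(\tau)p_{ri}(\tau)$ defines a form on $E/\mathcal Z$ that annihilates the image of $d\Phi$. It is therefore normal to the submanifold at the fixed point $\Phi(p)$, and so lies in a fixed plane. Normalizing the rows of $\nu(\tau)$ recovers $p(\tau)$, so the direction of $\nu(\tau)$ moves with nonzero speed. After rescaling and reparametrizing, we may take $\nu(\tau)$ to be affine in $\tau$, keeping the velocity $f$. Hence
$$\frac{p_{ri}(\tau)}{p_{ri}}=\frac{1+\tau\,t(r,i)}{1+\tau\,t(r)}$$
for some real function $t$ on cells and rows, with $\partial t=f$.

The logarithm of this array lies in $\mathcal Z$ for all small $\tau$. Expanding it gives $\partial(t^j)\in\mathcal Z$ for every $j\ge1$. Let $P$ be the algebra of functions constant on the level sets of $t$. Polynomial interpolation gives $f\in\partial P\subseteq\mathcal Z$. The vectors $f$ in question fill an open subset of $\mathcal Z$, and there are only finitely many partitions. So $\partial P=\mathcal Z$ for one of them, which is a labelling.

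For uniqueness, let $P,P'$ be the algebras of two labellings. Take a regular point $(p,f)$, and write $f=\partial t=\partial t'$ with $t\in P$ and $t'\in P'$. Then $t'-t$ has a single value $c_r$ on row $r$ and its cells, and
$$\big(\partial(t'^2)-\partial(t^2)\big)_{ri}=2c_rf_{ri}.$$
This array belongs to $K_p=\mathbb Rf$, so all the $c_r$ are equal and $t\in P'$. This holds for an open set of $t\in P$, whence $P\subseteq P'$. By symmetry $P=P'$. □

### A.2 Labelled Blocks

The spaces $L_C$ are absolutely irreducible and pairwise non-isomorphic representations of $\Gamma$, being tensor products of standard and trivial representations. A $\Gamma$-invariant subalgebra of $L(V)$ containing the constants therefore has the form $\bigoplus_{C\in\mathcal F}L_C$.

The family $\mathcal F$ is a group under symmetric difference. Indeed, for nonzero $g_v\in L_{\{v\}}$, the product $\prod_{v\in C}g_v\prod_{v\in C'}g_v$ has a nonzero component in $L_{C\triangle C'}$. We will twice use the fact that a subgroup contained in the union of two subgroups is contained in one of them.

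*Proof of Proposition 4.5.* By uniqueness, the labellings of the pieces combine into a $\Gamma$-invariant labelling of $\mathcal Z^B$. Call the orbits of labels *nodes*. Form a directed multigraph with one edge for each $v\in B$. Its tail is the node labelling the rows of $v$, and its head is the node labelling the cells.

For each edge at a node $O$, pulling back along the labelling gives an equivariant embedding of the algebra $\mathbb R^O$ in $L(V)$. The images are isomorphic representations, so they all equal one space $\bigoplus_{C\in\mathcal F(O)}L_C$. Every $C\in\mathcal F(O)$ lies in $\mathrm{fa}(v)$ if $O$ is the head of $v$, and in $\mathrm{pa}(v)$ if it is the tail. Put
$$\Omega_C=\{O:C\in\mathcal F(O)\},\qquad B_C=\{v\in B:C\subseteq\mathrm{fa}(v)\}.$$

**Step 1: the sets $\Omega_C$.** The component of $\mathcal Z^B$ of type $C$ is $L_C\otimes M_C$. Here $M_C=\mathbb R^{B_C}$ if $C\in\mathcal H$, and otherwise $M_C$ consists of the vectors in $\mathbb R^{B_C}$ with zero sum. By Schur's lemma and the labelling, $M_C$ is also spanned by one vector for each $O\in\Omega_C$.

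For $C=\emptyset$ these are the usual incidence vectors of the multigraph. They span $\mathbb R^B$, so there are no loops or cycles, and the multigraph is a forest. For any $C$, the vector of $O$ is then nonzero on exactly the edges at $O$.

Consider a connected component of $\Omega_C$, with $m$ nodes and with $b$ edges having exactly one end in it. It meets $m-1+b$ edges, and no other component meets these edges. In a linear relation among its vectors, the coefficient at the end of a boundary edge is zero, and zero coefficients propagate along edges. So the vectors are independent if $b\ge1$, and any $m-1$ of them are independent if $b=0$. Their span has codimension $\max(b-1,0)$ on those edges.

Comparing the two descriptions of $M_C$ gives the following.

- If $C\in\mathcal H$, then $\Omega_C$ meets exactly the edges $B_C$, and each component has $b\le1$.
- If $C\notin\mathcal H$, every vector has zero sum, so $\Omega_C$ contains no leaf. If also $|B_C|\ge2$, then $\Omega_C$ meets exactly $B_C$, is connected, and has $b=2$. Its degrees sum to $2m$, so each of its nodes has degree two.

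**Step 2: the forest is a path.** Split $B$ into nonempty parts $B',B''$. Then
$$0=\delta^B(B)=\delta^B(B')+\delta^B(B'')+\sum_{C\in(\Delta(B')\cap\Delta(B''))\setminus\mathcal H}e_C .$$
The first two terms on the right are negative. So for some $C\notin\mathcal H$, the connected set $\Omega_C$ meets edges from both parts.

It follows that the forest is connected. Splitting off one branch at a non-leaf node shows that this node lies in such an $\Omega_C$, and hence has degree two. The forest is thus a path $O_0,v_1,O_1,\dots,v_n,O_n$.

**Step 3: the path is directed.** Since the hull is anchored, each $v\in B$ has a child in $B$ or satisfies $\{v\}\in\mathcal H$. Either way, the edge $v$ meets $\Omega_{\{v\}}$. It can only do so at its head. Any other edge at that node is then a child of $v$ in $\mathcal G$. By acyclicity, no two edges share a head.

So either the path is consistently directed, or all edges point away from an interior node $O_i$. We rule out the second possibility.

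Let $\iota,\iota'$ be the two embeddings of $\mathbb R^{O_i}$. The algebra automorphism $\chi=\iota^{-1}\iota'$ is induced by a permutation of $O_i$. It has finite order and acts by a real scalar on each irreducible component, so $\chi^2=1$.

Both edges have their tails at $O_i$. On a component with $C\notin\mathcal H$, the zero-sum condition therefore gives $\chi=-1$. Thus the group $\mathcal F^+$ belonging to the fixed algebra of $\chi$ is contained in $\mathcal H$. By Step 1,
$$\mathcal F^+\subseteq\bigcap_{j\le i}\mathcal F(O_j)\ \cup\ \bigcap_{j\ge i}\mathcal F(O_j).$$
It lies in one of these two groups, say the first.

Fix a label $o\in O_i$, and let $t$ be the indicator of $\{o,\chi o\}$ on $O_i$. All its components have types in $\mathcal F^+$. We can therefore extend $t$ successively to $O_{i-1},\dots,O_0$ so that $\partial t$ vanishes at $v_1,\dots,v_i$. The extension takes only the values $0$ and $1$.

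Let $R'$ be the nonempty set of rows of $v_1,\dots,v_i$ on which $t=1$, and let $R''$ be all other rows of $B$. The only labels that can occur in both, on rows or on cells, are $o$ and $\chi o$.

Suppose a function $s$ on labels has $s(o)=s(\chi o)$. Subtract this common value, and split $s$ between the labels of $R'$ and those of $R''$. This shows that $\partial s\in\mathcal Z^B_{R'}\oplus\mathcal Z^B_{R''}$. That sum therefore has codimension at most one in $\mathcal Z^B$, and
$$\delta^B(R')+\delta^B(R'')\ge-1 .$$
One of the two terms is zero, so $R'$ is a union of pieces. But the $\Gamma$-images of a piece inside $R'$ contain no row of $v_{i+1}$. This contradicts transitivity on pieces.

**Step 4: the relay conditions.** Number the path so that $v_i$ points from $O_{i-1}$ to $O_i$. By Step 3, $v_1\to\dots\to v_n$ in $\mathcal G$. For $0<i<n$, every member of $\mathcal F(O_i)$ is a subset of $S_i$. Connectedness of $\Omega_C$ now gives (R1).

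For $j\in\{0,n\}$, let $S_j=\{v:\{v\}\in\mathcal F(O_j)\}$. Then $S_0\subseteq\mathrm{pa}(v_1)$ and $S_n\subseteq\mathrm{fa}(v_n)$. Each $S_j$ belongs to the group $\mathcal F(O_j)$, and hence to $\mathcal H$, because $O_j$ is a leaf.

Finally, let $C\in\mathcal H$ with $C\subseteq\mathrm{fa}(v_i)$. By Step 1, every subset of $C$ lies in $\bigcap_{j<i}\mathcal F(O_j)$ or in $\bigcap_{j\ge i}\mathcal F(O_j)$. The subsets of $C$ form a group, so they all lie in the same one. In particular all the singletons do, which gives (R2). □

### A.3 Causal Effects

We need to know that changes in several mechanisms do not always cancel in $\psi$.

**Lemma A.1.** *If $T$ is anchored, then $\mathcal J_T$ has positive points. If $T$ also meets $D$, then $d\psi_p(f)\ne0$ at generic positive points of $\mathcal J_T$.*

*Proof.* Number the vertices $1,2,\dots$ in topological order. Mark one state of each variable, using the given values $x_Y$ on $Y$. Let $g_v$ be the indicator of the marked state minus $1/d_v$. For each $v\in T$ with $\{v\}\notin\mathcal W$, choose a child $c(v)\in T$. Put
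$$f_v=\varepsilon^{-v}g_v-\sum_{v':\,c(v')=v}\varepsilon^{-v'}g_{v'}\quad(v\in T),\qquad f_v=0\quad(v\notin T).$$
The terms with $\{v\}\notin\mathcal W$ cancel in $\sum_v f_v$, so $f\in\mathcal Z_T$.

For $v\in T$ we have $\varepsilon^vf_v\to g_v$ as $\varepsilon\to0$. We can therefore choose the rows of $T$ to be positive, to satisfy $\ell_r(f)=0$, and to tend to uniform distributions. The other rows are free. This gives positive points.

Let $v$ be the last vertex of $D\cap T$. Differentiating the formula for $\psi$ gives
$$\varepsilon^v\,d\psi_p(f)\longrightarrow \mathbb E\big[g_v(X_v)\,\mathbf 1\{X_Y=x_Y\}\big],$$
where the expectation is under the limiting intervention distribution.

Take a directed path in $D$ from $v$ to $Y$, stopped at its first vertex in $Y$. Its vertices after $v$ lie outside $T$. Let each of them take its marked state with probability $2/3$ if its predecessor does, and $1/3$ otherwise. Make all remaining mechanisms uniform. The limit is then positive. So the rational function $d\psi_p(f)$ is not identically zero on the irreducible set $\mathcal J_T$. □

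*Proof of Theorem 5.1(c).* Take $T=A^-$, which is anchored by Lemma 4.4. Apply Lemma A.1, and Lemma 3.2 with $Q=R=T$. There is a positive $(p,f)\in\mathcal J_T$ at which $d\psi_p(f)\ne0$ and the forms of $T$ are independent on $\mathcal Z_T$.

By the implicit function theorem, the solutions of (2) in $\mathcal Z_T$ near $0$ form a manifold on which $\psi$ has nonzero derivative. The same is true for all nearby $p$. So $\psi$ takes infinitely many values on $F(p)$ for an open set of $p$. □

*Proof of Theorem 5.1(b).* By (4), $K_p\subseteq\mathcal Z_{A^-}$ generically, so $d\psi$ vanishes on $K_p$. By the Jacobian criterion, $\psi$ is algebraic over the field generated by $\phi$. It is therefore generically $k$-identifiable for some $k$.

Choose a block $B$ that is not a relay and whose hull $T$ meets $D$. By Lemmas 4.4 and A.1, $\mathcal J_T$ has positive points. We claim that a generic positive point $(p,f)$ has three properties.

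1. *$d\psi_p(f)\ne0$.* This is Lemma A.1.

2. *The forms of $T'$ are independent on $\mathcal Z_{T'}$.* For $R\subseteq T$,
$$\dim\mathcal Z_R-\#(R\cap T')=\delta(R)+\#(R\cap B).$$
This is largest exactly when $R$ is tight and contains $B$, that is, when $R=T$. The proof of Lemma 3.2, with $Q=T'$, thus produces points of $\mathcal J_T$ with any prescribed generic rows on $T'$. By (4) these points have the stated property, which is Zariski open.

3. *On each piece of $B$, the corresponding map has a fold, with kernel spanned by the restriction of $f$.* By Proposition 4.5 and symmetry, no piece has a unique labelling. The space $\mathcal Z_T$ projects onto the space of each piece, so generic positive points restrict to generic positive points. Proposition 3.3 applies.

Let $\sigma$ be the product of the local involutions of these folds. It fixes $p_B$, and its derivative sends $f_B$ to $-f_B$. For $\tilde p$ near $p$, put
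$$y(\tilde p)=\log\sigma(\tilde p_B)-\log\tilde p_B\in\mathcal Z^B .$$
Let $\rho:\mathcal Z^B\to\mathcal Z_T$ be a linear right inverse of the projection. By property 2 and the implicit function theorem, there is a smooth $z'(\tilde p)\in\mathcal Z_{T'}$, with $z'(p)=0$, such that $z=\rho(y)+z'$ satisfies the equations in (2) at $\tilde p$ for the rows of $T'$. It satisfies those for all other rows by construction. Hence $\tilde pe^{z(\tilde p)}\in F(\tilde p)$.

Let $\dot z$ be the derivative of $z$ at $p$ along $f$. Then $\dot z\in K_p\cap\mathcal Z_T$ and $\dot z_B=-2f_B$, so
$$\dot z+2f\in K_p\cap\mathcal Z_{T'} .$$
By property 2 this space has dimension $\delta^*$. It contains $K_p\cap\mathcal Z_{A^-}$, which has dimension at least $\delta^*$, so the two are equal. Since $D$ is disjoint from $A^-$,
$$d\psi_p(\dot z)=-2\,d\psi_p(f)\ne0 .$$
The smooth function $\psi(\tilde pe^{z(\tilde p)})-\psi(\tilde p)$ thus has nonzero derivative at $p$. It is nonzero on a nonempty open set. □

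### A.4 Algebraic Equivalence

*Proof of Theorem 6.1.* We work with nowhere-zero complex tables. Let $\mathcal C$ be the Zariski closure of the cone over the distributions (1). Let $\mathbb T$ be the torus of products of functions of $x_C$, $C\in\mathcal H^+$.

By (4), at generic $p$ every array supported on $A^+$ is a tangent vector plus an element of $\mathcal Z_{A^+}$. So the tables $\prod_{C\in\mathcal W}\pi_C\prod_{v\in A^+}p_v$ are dense in $\mathbb T$. Hence $\mathcal C$ is the closure of the tables $q=t\prod_{v\in U}p_v$ with $t\in\mathbb T$.

Call a table $\nu$, possibly with zero entries, *normal* at a smooth point $q\in\mathcal C$ if it annihilates all logarithmic tangent vectors there. Write $\nu_C$ for its margins, and let $\Lambda$ be the space of tables with $\nu_C=0$ for all $C\in\mathcal H^+$. For any representation of $q$ as above, a normal table satisfies
$$\nu\in\Lambda,\qquad \nu_{\mathrm{fa}(v)}=p_v\,\nu_{\mathrm{pa}(v)}\quad(v\in U). \tag{6}$$
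For generic $q$ these conditions are also sufficient, by generic smoothness.

The form $\sum_r\lambda_r\ell_r(z)$ of Lemma 4.1 depends only on $\sum_vz_v$ modulo $L(\mathcal W)$. It is therefore represented by a table $\nu$ that satisfies (6) and has parent margins $\lambda$. So a generic normal table has $\nu_{\mathrm{pa}(v)}$ nowhere zero for $v\in U$. In particular, $\mathrm{pa}(v)$ and $\mathrm{fa}(v)$ lie outside $\mathcal H^+$ exactly when $v\in U$. It follows that
$$\sum_{C\ni v}u(C)=\mathbf 1\{v\in U\},\qquad H(\nu):=\prod_{C\notin\mathcal H^+}\nu_C^{u(C)}=\prod_{v\in U}\frac{\nu_{\mathrm{fa}(v)}}{\nu_{\mathrm{pa}(v)}}. \tag{7}$$

Consider the bundle of pairs $(q,\nu)$ with $\nu$ normal at $q$, and the set of pairs $(tH(\nu),\nu)$ with $t\in\mathbb T$ and $\nu\in\Lambda$ generic. Both are irreducible. By (6), a generic point of the first lies in the closure of the second. The second therefore dominates $\mathcal C$, and by the sufficiency of (6) its generic point lies in the first. So they have the same closure.

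Thus $\mathcal C$ determines, and is determined by, the family $\mathcal H^+$ and the map $H$ modulo $\mathbb T$. Suppose two pairs have the same $\mathcal H^+$, and put $c=u-u'$. They are equivalent if and only if
$$\prod_{C\notin\mathcal H^+}\nu_C^{c(C)}\in\mathbb T\qquad\text{for generic }\nu\in\Lambda. \tag{8}$$

Let $C$ be thin, with binary vertex $b$. Then $\nu_C$ sums to zero over $x_b$, so it is $(-1)^{x_b}$ times an element of $\mathbb T$. The sign itself lies in $\mathbb T$ unless $\{b\}\notin\mathcal H^+$. In that case, every thin set containing $b$ contributes this same sign. Also $b\in U\cap U'$, so $\sum_{C\ni b}c(C)=0$ by (7). Hence (8) holds whenever $c$ is supported on thin sets.

Conversely, suppose $C$ is maximal among the sets that are not thin and have $c(C)\ne0$. Square the product in (8), which removes the signs, and take an odds-ratio of order $C$. This gives $\mathrm{OR}_C(\nu_C)^{2c(C)}=1$ for generic $\nu\in\Lambda$. By unique factorization, two distinct entries of $\nu_C$ must be proportional as linear forms in $\nu$.

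Restricting to $\nu\in L_C$ shows that the two entries differ only in binary coordinates. Let $b$ be one of these. Since $C$ is not thin, $L_{C\setminus\{b\}}\subseteq\Lambda$. But the ratio of the two entries has opposite signs on $L_C$ and $L_{C\setminus\{b\}}$. This contradiction proves the first assertion.

If $u=u'$ on all sets outside $\mathcal H^+$, then (7) gives $U=U'$ and $H=H'$. For generic $q$, choose a generic normal table $\nu$. By (6), every representation of $q$ under either pair has $\prod_{v\in U}p_v=H(\nu)$. This product is $p(x_U\mid do(x_{V\setminus U}))$. □
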